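# A short proof of the error bound for low rank tomography with random bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of a rank-$r$ state in dimension $d$ from measurements in random orthonormal bases. Acharya and Guţă showed that $O(r\log d)$ bases bring the asymptotic mean square Frobenius error down to order $rd/N$, where $N$ is the sample size, whatever the spectrum of the state. We give a short proof of this theorem by a different route.

The Cauchy–Schwarz inequality bounds the Fisher information from below by the square of an $\ell_1$ seminorm in which the state does not appear. A scalar concentration inequality controls this seminorm. The argument needs no regularisation of the state, no quantum Fisher information and no computation of the mean Fisher matrix. It also improves the error bound slightly and reduces the number of bases to $O(r)$, which is the optimal order.

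## 1. Introduction

Quantum state tomography is the usual means of checking that an experiment has prepared the intended state [1]. Its cost grows exponentially with the number of subsystems, so much attention has gone to smaller models, and especially to states of low rank. Compressed sensing shows that such states are determined by few Pauli expectations [2], or by the outcome probabilities of few random bases [3, 4].

The statistical accuracy of random bases was studied by Acharya, Kypraios and Guţă [5], and then by Acharya and Guţă [6]. Suppose that $N$ copies of a rank-$r$ state $\rho$ are divided equally among the $k$ bases of a design $\mathcal S$. To leading order in $N$, the mean square error (MSE) of an efficient estimator is
$$
\mathbb E\|\hat\rho-\rho\|_2^2\approx \frac1N\,\mathrm{Tr}\big[I(\rho|\mathcal S)^{-1}G\big].
$$
Here $I(\rho|\mathcal S)$ is the Fisher information for the $D=2rd-r^2-1$ parameters of the model, and $G$ is the matrix of the squared Frobenius norm. The main result of [6], its Theorem 2, states that for each rank-$r$ state and sufficiently small $\epsilon>0$,
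$$
\mathrm{Tr}\big[I(\rho|\mathcal S)^{-1}G\big]\le 2(1+\epsilon)\frac{r+1}{r}D
\qquad\text{when}\qquad k=C_2(r+1)\log\frac{2D}{\delta}, \tag{1}
$$
with probability at least $1-\delta$. The constant $C_2$ depends only on $\epsilon$.

The proof in [6] applies a matrix Chernoff bound to the Fisher matrices, and so must control both ends of their spectrum. The upper end is handled by computing the quantum Fisher information. The lower end is handled by a comparison with the state having $r$ equal eigenvalues, whose mean Fisher matrix is evaluated in [5, 7] from moments of random unitaries. The resulting concentration theorem degenerates when $\rho$ has small eigenvalues, so it is finally applied to a regularised state.

In this paper we remove the state from the problem at the first step, which makes all of these steps unnecessary. The Fisher information dominates the square of the distinguishability norm of the design. Two short Gaussian calculations bound the mean of this norm, and a net argument shows that the norm is not much smaller than its mean. The only outside result used for (1) is the standard concentration inequality for real Lipschitz functions of Haar unitaries [8].

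The individual tools are known. Our first step is the infinitesimal form of the classical inequality between $\chi^2$ divergence and total variation. The distinguishability norm of random measurements was compared with the Frobenius norm by Sen [9], Ambainis and Emerson [10], and Matthews, Wehner and Winter [11]. Combining concentration with a net is the method of Figiel, Lindenstrauss and Milman [12]. The closest earlier uses of it are by Voroninski [3], for rank-two matrices measured in Haar bases, and by Aubrun and Lancien [13], for approximating the uniform measurement by a finite one.

More recently, Zhou and Chen [14] bounded the Fisher information of 3-design measurements at pure states and at well conditioned low rank states. Li and Liu [15] and Xiao, Yang and Zhu [16] showed that a constant number of Haar bases gives a Fisher bound at all pure states simultaneously. The latter paper also exploits the low rank of the tangent matrices, and reaches the optimal constant, so we claim no new bound for $r=1$. Our contribution is a short argument for every rank and spectrum that retains the factor $2$ in (1).

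## 2. The random basis model

Let $d\ge2$ and $1\le r\le d$. Fix a state $\rho$ of rank $r$, and work in an eigenbasis in which $\rho=\mathrm{Diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$. The design $\mathcal S=\{\mathbf s_1,\dots,\mathbf s_k\}$ is given by independent Haar unitaries $U_1,\dots,U_k$. The basis $\mathbf s_i$ consists of the columns $u_{i1},\dots,u_{id}$ of $U_i$, and its outcomes have probabilities $p_{ij}=\langle u_{ij}|\rho|u_{ij}\rangle$. Almost surely all of these are positive, and we assume this throughout.

As in [6], rank-$r$ states near $\rho$ are parametrised by a vector $\theta\in\mathbb R^D$. It lists the diagonal entries in positions $2,\dots,r$, and the real and imaginary parts of the entries $(a,b)$ with $a\le r$ and $a<b\le d$. The derivative $h\mapsto X=\sum_\alpha h_\alpha\,\partial\rho_\theta/\partial\theta_\alpha$ at $\rho$ identifies $\mathbb R^D$ with the tangent space
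$$
T=\{X=X^\dagger:\ \mathrm{Tr}X=0,\ \ X_{ab}=0\text{ whenever }a,b>r\}.
$$
Under this identification, the weight matrix and the Fisher information $I_{\mathcal S}=I(\rho|\mathcal S)=\frac1k\sum_iI(\rho|\mathbf s_i)$ are given by
$$
h^{\mathsf T}Gh=\|X\|_2^2,\qquad
h^{\mathsf T}I_{\mathcal S}h=\frac1k\sum_{i,j}\frac{\langle u_{ij}|X|u_{ij}\rangle^2}{p_{ij}} . \tag{2}
$$
We will also use the distinguishability seminorm of the design, and its mean, which does not depend on $k$:
$$
\|X\|_{\mathcal S}:=\frac1k\sum_{i,j}\big|\langle u_{ij}|X|u_{ij}\rangle\big|,\qquad
\|X\|_{\mathrm U}:=\mathbb E\|X\|_{\mathcal S}.
$$
All logarithms are natural.

## 3. An upper bound for the MSE

We prove the following strengthening of (1).

**Theorem 1.** *Let $\rho$ be any state of rank $r$, and let $\mathcal S$ consist of $k$ independent, uniformly distributed bases. Let $0<\epsilon\le1$ and $0<\delta<1$, and suppose that*
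$$
k\ \ge\ \frac{C}{\epsilon^2 d}\Big(D\log\frac{36}{\epsilon}+\log\frac2\delta\Big),\qquad C=1728\pi^2 . \tag{3}
$$
*Then, with probability at least $1-\delta$, the matrix $I_{\mathcal S}$ is invertible and*
$$
\mathrm{Tr}\big[I_{\mathcal S}^{-1}G\big]\le 2(1+\epsilon)D .
$$

Since $D\le2rd$, condition (3) asks for $O(r)$ bases at fixed $\epsilon$ and $\delta$. This order is optimal: one basis contributes a Fisher matrix of rank at most $d-1$, so invertibility requires $k\ge D/(d-1)\ge r$.

The proof starts from the normalisation $\frac1k\sum_{i,j}p_{ij}=1$. By (2) and the Cauchy–Schwarz inequality,
$$
h^{\mathsf T}I_{\mathcal S}h\ \ge\ \|X\|_{\mathcal S}^2 . \tag{4}
$$
The right side does not involve the eigenvalues of $\rho$, which explains why small eigenvalues do no harm. We bound it with two lemmas, whose short proofs are in Appendices A and B. The first concerns the mean. Call a linear functional a *contrast* if it has the form $\ell(X)=\langle v|X|v\rangle-\langle w|X|w\rangle$ with $v,w$ orthonormal.

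**Lemma 1.** *For every Hermitian matrix $X$ and every contrast $\ell$,*
$$
\text{(a)}\quad \|X\|_2\le\frac\pi2\|X\|_{\mathrm U},\qquad\qquad
\text{(b)}\quad |\ell(X)|\le 2\|X\|_{\mathrm U}.
$$

The second concerns the fluctuations.

**Lemma 2.** *Let $0<\eta\le1/3$. Except on an event of probability at most $2(3/\eta)^D\exp\!\big(-kd\eta^2/(12\pi^2)\big)$,*
$$
\|X\|_{\mathcal S}\ge(1-3\eta)\|X\|_{\mathrm U}\qquad\text{for all }X\in T .
$$

*Proof of Theorem 1.* Apply Lemma 2 with $\eta=\epsilon/12$. By (3), the exceptional event has probability at most $\delta$. Outside it, Lemma 1(b), inequality (4) and the estimate $(1-\epsilon/4)^{-2}\le1+\epsilon$ give
$$
(\ell^{\mathsf T}h)^2\le4(1+\epsilon)\,h^{\mathsf T}I_{\mathcal S}h \tag{5}
$$
for all $h$ and all contrasts. Here a contrast is written as a vector, through $\ell(X)=\ell^{\mathsf T}h$.

Every $X\in T$ satisfies $\sum_{a\le r}X_{aa}=0$, and therefore
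$$
\|X\|_2^2=\frac1r\sum_{a<b\le r}(X_{aa}-X_{bb})^2
+\frac12\sum_{a\le r,\ a<b\le d}\Big[(2\,\mathrm{Re}X_{ab})^2+(2\,\mathrm{Im}X_{ab})^2\Big].
$$
Each squared quantity is a contrast. The respective pairs of vectors are $|a\rangle,|b\rangle$, then $(|a\rangle\pm|b\rangle)/\sqrt2$, and then $(|a\rangle\mp \mathrm i|b\rangle)/\sqrt2$. The weights total $(r-1)/2$ in the first sum and $(D-r+1)/2$ in the second. Thus
$$
G=\sum_\ell c_\ell\,\ell\ell^{\mathsf T},\qquad c_\ell>0,\qquad \sum_\ell c_\ell=\frac D2 .
$$
Since $G$ is positive definite, (5) shows that $I_{\mathcal S}$ is too. Taking $h=I_{\mathcal S}^{-1}\ell$ in (5) gives $\ell^{\mathsf T}I_{\mathcal S}^{-1}\ell\le4(1+\epsilon)$. Hence
$$
\mathrm{Tr}\big[I_{\mathcal S}^{-1}G\big]=\sum_\ell c_\ell\,\ell^{\mathsf T}I_{\mathcal S}^{-1}\ell\le2(1+\epsilon)D. \qquad\square
$$

The theorem of Acharya and Guţă follows, with the same $\epsilon^{-2}$ dependence as in their argument.

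**Corollary** ([6, Theorem 2])**.** *For $0<\epsilon\le1$ and $0<\delta<1$, the bound (1) holds with probability at least $1-\delta$ whenever $k\ge C_2(r+1)\log(2D/\delta)$, where $C_2=8C/\epsilon^2$.*

*Proof.* Use Theorem 1 with $\epsilon'=\max(\epsilon,1/r)$, so that $1+\epsilon'\le(1+\epsilon)\frac{r+1}r$. Since $D\ge\max(r,2)$, we have $36/\epsilon'\le36r\le(2D)^4$. The right side of (3) is then at most $C\epsilon^{-2}\big(8r\log(2D)+\log(2/\delta)\big)$, which does not exceed $C_2(r+1)\log(2D/\delta)$. $\square$

The statement in [6] leaves $C_2$ unspecified. Our numerical prefactor has not been optimised, and is much larger than the one suggested by the calculation there.

## 4. Concentration of the MSE

On the way to (1), Acharya and Guţă give a two-sided estimate [6, Theorem 1]. We did not need it above, but (4) and Lemma 1(a) shorten its proof as well.

**Theorem 2.** *Let $\lambda$ be the smallest nonzero eigenvalue of $\rho$, and let $\bar I=\bar I(\rho)=\mathbb E\,I_{\mathcal S}$. Suppose that $0<\epsilon\le1$, $0<\delta<1$ and $k\ge 60\,\epsilon^{-2}\lambda^{-1}\log(2D/\delta)$. Then, with probability at least $1-\delta$,*
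$$
(1-\epsilon)\,\mathrm{Tr}[\bar I^{-1}G]\le\mathrm{Tr}[I_{\mathcal S}^{-1}G]\le(1+\epsilon)\,\mathrm{Tr}[\bar I^{-1}G].
$$

The proof is in Appendix C. It keeps the matrix Chernoff step of [5, 6], and replaces both eigenvalue computations by direct estimates.

Neither of our proofs uses the comparison $\bar I(\rho)\ge\bar I(\rho_0)$ of [6, Lemma 1], in which $\rho_0$ is maximally mixed on the support of $\rho$. This matters, because that comparison can fail as a matrix inequality. Take $d\ge3$, $r=2$ and $X=(|1\rangle\langle3|+|3\rangle\langle1|)/\sqrt2$. In the notation of Appendix A, the ratio $\xi_1/(\xi_1+\xi_2)$ is uniform on $[0,1]$, so
$$
h^{\mathsf T}\bar I(\rho)h=\mathbb E\frac{\langle g|X|g\rangle^2}{\langle g|\rho|g\rangle}
=\mathbb E\frac{\xi_1}{\lambda_1\xi_1+\lambda_2\xi_2}
=\int_0^1\frac{t\,dt}{\lambda_1t+\lambda_2(1-t)} .
$$
This equals $1$ at $\rho_0$, but $2-\log3<1$ when $(\lambda_1,\lambda_2)=(3/4,1/4)$. The argument in [6] averages over permutations of the eigenvalues, and the unitaries implementing them also act on $X$. The results above show that both theorems of [6] discussed here are nevertheless true.

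## 5. Conclusions

The spectrum-independent bound on the MSE follows from a property of the design alone: its distinguishability seminorm is bounded below on the tangent space. This property holds with high probability for $O(r)$ random bases, and one event serves all states with a given support. The factor $2$ arises because each contrast has asymptotic variance at most about $4/N$, while the squared Frobenius norm is a sum of squared contrasts of total weight $D/2$.

Inequality (4) and the decomposition into contrasts hold for any design. Haar measure enters only through Lemmas 1 and 2. The corresponding question for Pauli bases, raised in [5, 6], is not addressed here.

## Appendix A. Proof of Lemma 1

Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$. In any orthonormal basis its coordinates $g_a$ are independent and invariant under phase rotations, and $\xi_a=|g_a|^2$ is exponential with mean $1$. The direction of $g$ is uniform and independent of its length, and $\mathbb E\|g\|^2=d$. Since each $u_{ij}$ is a uniform unit vector, we obtain the known representation (see [13])
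$$
\|X\|_{\mathrm U}=\mathbb E|Z|,\qquad Z:=\langle g|X|g\rangle .
$$

**(a)** We use the formula $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$, as in Haagerup's work on the Khintchine inequality [17]. Assume that $\|X\|_2=1$, and let $x_a$ be the eigenvalues of $X$. In an eigenbasis of $X$ we have $Z=\sum_ax_a\xi_a$, so
$$
|\mathbb E e^{\mathrm itZ}|=\prod_a(1+t^2x_a^2)^{-1/2}\le(1+t^2)^{-1/2}.
$$
By Tonelli's theorem,
$$
\mathbb E|Z|\ge\frac2\pi\int_0^\infty\frac{1-(1+t^2)^{-1/2}}{t^2}\,dt
=\frac2\pi\bigg[\frac{\sqrt{1+t^2}-1}{t}\bigg]_0^\infty=\frac2\pi .
$$

**(b)** Choose an orthonormal basis beginning with $v,w$, and put $\sigma=\mathrm{sgn}(\xi_1-\xi_2)$. Phase invariance gives $\mathbb E[\sigma\bar g_ag_b]=0$ for $a\ne b$. Independence gives $\mathbb E[\sigma\xi_a]=0$ for $a>2$. By symmetry,
$$
\mathbb E[\sigma\xi_1]=-\mathbb E[\sigma\xi_2]=\tfrac12\mathbb E|\xi_1-\xi_2|=\tfrac12 .
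$$
Hence $\ell(X)=2\,\mathbb E[\sigma Z]$, and so $|\ell(X)|\le2\,\mathbb E|Z|$. $\square$

## Appendix B. Proof of Lemma 2

We use the following inequality.

**Theorem** (Concentration on the unitary group [8, Corollary 17])**.** *Let $U_1,\dots,U_k$ be independent Haar unitaries of size $d$. Let $F$ be a real function of them that is $L$-Lipschitz for the distance $(\sum_i\|U_i-U_i'\|_2^2)^{1/2}$. Then, for every $t>0$,*
$$
\mathbb P(F\ge\mathbb EF+t)\le\exp\!\big(-dt^2/(12L^2)\big).
$$

***One direction.*** Fix $X\in T$ with $\|X\|_{\mathrm U}=1$. Every design satisfies $\sum_{i,j}\|Xu_{ij}\|^2=k\|X\|_2^2$. For two designs, the Cauchy–Schwarz inequality therefore gives
$$
\big|\|X\|_{\mathcal S}-\|X\|_{\mathcal S'}\big|
\le\frac1k\sum_{i,j}\|u_{ij}-u'_{ij}\|\big(\|Xu_{ij}\|+\|Xu'_{ij}\|\big)
\le\frac{2\|X\|_2}{\sqrt k}\Big(\sum_i\|U_i-U_i'\|_2^2\Big)^{1/2}.
$$
By Lemma 1(a), the Lipschitz constant is at most $\pi/\sqrt k$. Applying the theorem to $\pm\|X\|_{\mathcal S}$ yields
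$$
\mathbb P\big(\big|\|X\|_{\mathcal S}-1\big|\ge\eta\big)\le2\exp\!\big(-kd\eta^2/(12\pi^2)\big). \tag{6}
$$

***All directions.*** By Lemma 1(a), $\|\cdot\|_{\mathrm U}$ is a norm on the $D$-dimensional space $T$. Let $\mathcal N$ be a maximal $\eta$-separated subset of its unit sphere, with distances measured in this norm. The open balls of radius $\eta/2$ about the points of $\mathcal N$ are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes gives $|\mathcal N|\le(3/\eta)^D$. By (6) and a union bound, outside an event of the stated probability we have $\big|\|Y\|_{\mathcal S}-1\big|\le\eta$ for every $Y\in\mathcal N$.

Let $K$ be the maximum of $\|\cdot\|_{\mathcal S}$ on the unit sphere. Each $X$ on the sphere is within $\eta$ of some $Y\in\mathcal N$. The triangle inequality gives $K\le1+\eta+\eta K$, so $K\le2$. Consequently
$$
\|X\|_{\mathcal S}\ge\|Y\|_{\mathcal S}-\|X-Y\|_{\mathcal S}\ge1-\eta-\eta K\ge1-3\eta .
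$$
The lemma follows by homogeneity. $\square$

## Appendix C. Proof of Theorem 2

This appendix is not used for Theorem 1 or its corollary. We need the following standard form of the matrix Chernoff bound [18, Theorem 1.1]. Let $A_1,\dots,A_k$ be independent $D\times D$ matrices with $0\le A_i\le R\,\mathbf 1$ and $\mathbb EA_i=\mathbf 1$, and let $0<t<1$. Then the spectrum of $\frac1k\sum_iA_i$ lies in $[1-t,1+t]$, except with probability at most $2De^{-kt^2/(3R)}$.

***Lower bound for the mean.*** Take expectations in (4). Jensen's inequality and Lemma 1(a) give $\bar I\ge(4/\pi^2)G$.

***Upper bound for one basis.*** Let $P$ be the support projection of $\rho$. For $X\in T$, put $Y=PX(\mathbf 1-P/2)$. Then $X=PY+Y^\dagger P$ and $\|Y\|_2^2\le\frac12\|X\|_2^2$. For any vector $u$,
$$
\langle u|X|u\rangle^2\le4\|Pu\|^2\|Yu\|^2\le\frac4\lambda\langle u|\rho|u\rangle\,\|Yu\|^2 .
$$
Dividing by $\langle u|\rho|u\rangle$ and summing over a basis gives $I(\rho|\mathbf s_i)\le(2/\lambda)G$.

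***Combining the bounds.*** The matrices $A_i=\bar I^{-1/2}I(\rho|\mathbf s_i)\bar I^{-1/2}$ satisfy the hypotheses with $R=5/\lambda$, since $\pi^2/2<5$. Taking $t=\epsilon/2$, we find that with probability at least $1-\delta$,
$$
(1-\epsilon/2)\,\bar I\le I_{\mathcal S}\le(1+\epsilon/2)\,\bar I .
$$
Inverting gives $(1-\epsilon)\bar I^{-1}\le I_{\mathcal S}^{-1}\le(1+\epsilon)\bar I^{-1}$. Taking the trace against $G$ completes the proof. $\square$
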